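\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\dGAB}{d_{\mathrm{GAB}}}
\DeclareMathOperator{\gap}{gap}

\title{Full Efficiency and High Breakdown without Smoothing:\\
A Dichotomy for Non-Kernel Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
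\maketitle

\begin{abstract}
A non-kernel divergence can be minimized without estimating the data density. The familiar robust divergences of this type, including the non-kernel generalized alpha-beta (GAB) divergences, all lose efficiency at the model. We determine when this loss can be avoided by a smooth divergence built from finitely many integrals of functions of the model density. The answer is expressed through the entropy gap of a density, its Shannon entropy minus its min-entropy. For every finite bound on the gap, we construct one affine equivariant divergence whose breakdown point is as close to $1/2$ as desired in all models obeying the bound. Under standard consistency conditions, its minimizer equals the maximum likelihood estimator with probability tending to one. This covers log-concave models, and a breakdown point of exactly $1/2$ is attained for normal location and scatter in every dimension. The bound on the gap cannot be removed. A divergence is efficient in every histogram model if and only if it agrees with the likelihood to second order, up to an increasing transformation. Every such divergence has breakdown point zero in a three-parameter log-concave model on the line, and at most $1/(d-2)$ in the $d$-variate normal model for $d\ge4$.
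\end{abstract}

\section{Introduction}\label{sec:intro}

Minimum divergence estimation replaces the likelihood by another measure of discrepancy between the data and the model. The aim is to keep the precision of maximum likelihood when the model is correct, and to limit the damage when part of the sample is not drawn from it.

Two traditions pursue this aim with density-based divergences. The Hellinger distance \citep{beran1977} and related disparities \citep{lindsay1994} give estimators that are fully efficient and robust, but in continuous models they require a smooth estimate of the data density. The other tradition uses \emph{non-kernel} divergences \citep{broniatowski2012,jana2019}, into which the empirical distribution can be substituted directly. It includes the density power divergence \citep{basu1998}, its logarithmic and power versions \citep{jones2001,fujisawa2008}, the H\"older divergences \citep{kanamori2014} and the bridge divergences \citep{kuchibhotla2019}. Their robust members all give up some efficiency.

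\citet{roy2025} unified many of these families in the generalized alpha-beta (GAB) class and characterized its valid generating functions. Their motivating question was whether divergences can be redesigned to gain robustness and efficiency together, or whether a fundamental limit has been reached. \citet{roy2026} studied the best trade-off inside the GAB class. This leaves open whether the trade-off belongs to that class, or is the price of avoiding smoothing.

We answer the question for smooth non-kernel divergences built from any finite number of integrals. For a bounded density $f$, define its \emph{entropy gap} by
\[
 \gap(f)=\int f\ln\bigl(\norm{f}_\infty/f\bigr).
\]
The gap is affine invariant. It equals $d/2$ for normal densities on $\R^d$ and is at most $d$ for log-concave ones. We prove the following dichotomy.
\begin{enumerate}
\item \emph{If efficiency is required on densities of bounded gap, there is no trade-off with the breakdown point.} For each $\Lambda<\infty$ and $\delta>0$, one explicit divergence has breakdown point at least $1/2-\delta$ in every model with gap at most $\Lambda$. Under standard conditions it is fully efficient in those models.
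\item \emph{If efficiency is required with no bound on the gap, robustness is lost even in models of small gap.} The breakdown point is zero in a simple log-concave model on the line, and tends to zero with the dimension in the normal model.
\end{enumerate}

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:class} defines the class of divergences and constructs the clipped GAB divergence. In Section~\ref{sec:theory}, Theorem~\ref{thm:char} characterizes the universally efficient divergences, Theorem~\ref{thm:limit} bounds their breakdown points, and Theorem~\ref{thm:clip} gives the positive half of the dichotomy. Section~\ref{sec:appl} treats normal and log-concave models, and Section~\ref{sec:concl} discusses the scope of the results. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Densities are taken with respect to Lebesgue measure on $\R^d$. The distributions with densities $f$ and $g$ are written $F$ and $G$, although $G$ may also denote a distribution without a density. The empirical distribution of an i.i.d.\ sample is $G_n$. A \emph{model} $\Fcal$ is a set of bounded densities, with versions chosen so that $f\le\norm{f}_\infty$ everywhere. For $\beta>0$, we write
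\[
 A(f)=\int f^{1+\beta},\quad B(G,f)=\int f^\beta\dd G,\quad
 L(G,f)=-\int\ln f\dd G,\quad H(f)=L(F,f).
\]
Thus $H$ is the Shannon entropy and $\gap(f)=H(f)+\ln\norm{f}_\infty$. The \emph{overlap} of two densities is $\rho(f,g)=\int\min(f,g)$.

Given disjoint cells $E_1,\dots,E_N$ of volumes $w_j\in(0,\infty)$, the \emph{histogram family} consists of the step densities $f_p=\sum_j(p_j/w_j)\mathbf 1_{E_j}$, where $p$ is a probability vector with positive entries. A \emph{tangent vector} is a vector $v$ with $\sum_jv_j=0$. The Fisher information is the form $I_p(v,v')=\sum_jv_jv'_j/p_j$ on tangent vectors.

\subsection{Existing non-kernel divergences}

The GAB divergence with $\alpha=1$, $\beta>0$ and generating function $\psi$ is
\begin{equation}\label{eq:gab}
 \dGAB^{(1,\beta),\psi}(g,f)=\frac{\psi(A(g))}{\beta(1+\beta)}+\frac{\psi(A(f))}{1+\beta}-\frac{\psi(B(G,f))}{\beta}.
\end{equation}
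It is a valid divergence when $\psi(e^x)$ is strictly increasing and convex \citep{roy2025}. The first term is free of $f$ and the last involves $G$ only through an expectation, so no smoothing is needed.

No choice of $\psi$ gives full efficiency. In a location model the estimator does not depend on $\psi$, and for $N(\theta,1)$ its asymptotic variance is $(1+\beta^2/(1+2\beta))^{3/2}>1$ \citep{basu1998}.

\subsection{Breakdown point}

Let $S(G,f)$ be a criterion to be minimized over $\Fcal$, and let $f_0\in\Fcal$. We say that $S$ \emph{resists} the contamination level $\epsilon$ at $f_0$ if there is $c>0$ such that
\begin{equation}\label{eq:resist}
 \inf_{f\in\Fcal}S(G,f)<\inf\{S(G,f):f\in\Fcal,\ \rho(f,f_0)<c\}
\end{equation}
for every $G=(1-\epsilon)F_0+\epsilon K$ at which the criterion is defined, where $K$ is an arbitrary distribution. All minimizers then keep an overlap of at least $c$ with the truth. The \emph{breakdown point} $\epsilon^*$ is the supremum of the resisted levels in $(0,1/2]$, and is zero if there are none.

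As in \citet{roy2023}, breakdown thus means that the fit becomes singular to the truth. We place no restriction on the contamination, so point masses are allowed. For normal location and scatter, $\rho(f,f_0)\to0$ exactly when the parameters leave every compact set, so the definition covers both explosion and implosion.

\section{Regular non-kernel divergences}\label{sec:class}

\subsection{Definition of the class}

Let $U:(0,\infty)\to\mathcal O$ be a $C^2$ map into an open convex set $\mathcal O\subset\R^k$, and let $T\in C^2(\mathcal O\times\mathcal O)$. Consider the score
\begin{equation}\label{eq:score}
 S(G,f)=T\left(\int U(f)\dd G,\ \int U(f)\dd F\right),
\end{equation}
defined when $G(f=0)=0$ and both integrals converge absolutely. Using the same $U$ in both places loses nothing, because $T$ may ignore coordinates. The associated divergence is $D(g,f)=S(G,f)-S(G,g)$, and the associated entropy is $S(G,g)$.

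\begin{definition}\label{def:regular}
We call $D$ a \emph{regular non-kernel divergence} if the following hold.
\begin{enumerate}[(D1)]
\item For step densities with $G\ll F$, we have $D(g,f)\ge0$, with equality only if $f=g$.
\item In each histogram family, the Hessian $J_p$ of $q\mapsto D(f_p,f_q)$ at $q=p$ is positive definite on tangent vectors.
\item For some $r\ge1$, $|U(y)|=O(|\ln y|^r)$ as $y\downarrow0$.
\end{enumerate}
\end{definition}

Conditions (D1) and (D2) are the usual axioms for a divergence \citep{amari2010}, imposed here only on step densities. Condition (D3) admits positive powers and logarithms, and makes the score finite between any two normal distributions. The class contains the Kullback--Leibler divergence and all divergences \eqref{eq:gab} with a valid $C^2$ generating function.

\begin{definition}\label{def:eff}
A regular non-kernel divergence is \emph{universally efficient} if the following holds for every histogram family, every $p$ and every tangent vector $v\ne0$. Under sampling from $f_p$, the minimizer $\hat\theta_n$ of $S(G_n,f_{p+\theta v})$ over a small compact neighbourhood of $0$ satisfies $\sqrt n\,\hat\theta_n\to N(0,1/I_p(v,v))$ in distribution.
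\end{definition}

These are regular one-parameter models. Hence a divergence that is efficient in all regular models is universally efficient.

\subsection{Construction of the clipped GAB divergence}\label{sec:construct}

\citet{roy2025} obtain new divergences by adding or composing generating functions. We combine whole scores instead. If two criteria are both maximized at $f=g$, then so is any increasing function of the pair. We apply this to
\begin{equation}\label{eq:WZ}
 W(G,f)=(1+\beta)B(G,f)^\phi-\beta A(f)^\phi,\qquad
 Z(G,f)=e^{-\beta\phi L(G,f)},
\end{equation}
where $\beta,\phi>0$ and $e^{-\infty}=0$. Maximizing $Z$ is maximum likelihood. Maximizing $W$ is minimum GAB estimation with the generating function $\psi(x)=x^\phi$ of \citet{jones2001}, since
\begin{equation}\label{eq:Wgab}
 \beta(1+\beta)\,\dGAB^{(1,\beta),x^\phi}(g,f)=A(g)^\phi-W(G,f).
\end{equation}

Choose a \emph{window} $[x_1,x_2]$ and a \emph{margin} $\zeta>0$. Let $\omega:\R\to[0,1]$ be smooth, equal to $0$ on $[x_1,x_2]$ and equal to $1$ outside $[x_1-\zeta,x_2+\zeta]$. Put
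\[
 h(t)=\exp\left(\int_{x_1}^{\ln t}\omega(x)\dd x\right),\qquad t>0.
\]
There are constants $a_+>a_->0$ such that $h(t)=a_+t$ for small $t$ and $h(t)=a_-t$ for large $t$. Set $h(t)=a_+t$ for $t\le0$. The \emph{clipped GAB score} is
\begin{equation}\label{eq:clip}
 S(G,f)=-Z\,h(W/Z),
\end{equation}
extended by continuity to $Z=0$. It is defined for every distribution $G$ and every bounded density $f$. On a sample it uses only the averages of $f^\beta(X_i)$ and of $\ln f(X_i)$.

When $\ln(W/Z)$ lies in the window, $-S$ equals the likelihood criterion $Z$. Whenever $W>0$, it stays between $a_-W$ and $a_+W$. The likelihood is thus clipped between two multiples of a GAB criterion.

\begin{proposition}\label{prop:valid}
The score \eqref{eq:clip} defines a regular non-kernel divergence. For all densities $f,g\in L^{1+\beta}$, we have $D(g,f)\ge0$, with equality only if $f=g$ almost everywhere. The resulting estimator is affine equivariant.
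\end{proposition}

\subsection{Connection to other approaches}

\citet{jana2019} characterized the non-kernel divergences with a single integral. \citet{kanamori2014} introduced composite scores, and classified the affine invariant ones having one data integral and one model integral. The form \eqref{eq:score} is theirs with any number of integrals. Theorem~\ref{thm:char} is in the spirit of the characterization of the logarithmic score by \citet{bernardo1979}, with efficiency as the hypothesis and without linearity in $G$.

Efficient robust estimators are known outside this class. \citet{he1996} cross-check the classical estimator against a high-breakdown one, and \citet{gervini2002} reweight adaptively from a robust start. The $\rho$-estimators of \citet{baraud2017} use pairwise tests over the model, and a recent preprint replaces the kernel estimate in a disparity by a wider parametric fit \citep{dispair}. Our estimator resembles cross-checking, in that a robust criterion decides when to trust the likelihood. Its breakdown proof follows the argument for S-estimators \citep{davies1987}. What is new in the construction is that a single fixed divergence between densities has this effect, with no reference to the model, the sample size or a preliminary estimate.

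\section{Theoretical analysis}\label{sec:theory}

\subsection{Characterization of universal efficiency}

Efficiency concerns only the Hessian of a divergence. Our first result shows that for non-kernel divergences it also determines the entropy globally.

\begin{theorem}\label{thm:char}
A regular non-kernel divergence is universally efficient if and only if there is $\Phi\in C^2(\R)$, with $\Phi'>0$, such that in every histogram family and for every $p$,
\begin{equation}\label{eq:second}
 S(F_p,f_q)=\Phi\bigl(L(F_p,f_q)\bigr)+o(|q-p|^2)\qquad\text{as }q\to p.
\end{equation}
In that case $S(F,f)=\Phi(H(f))$ for every density at which $S(F,f)$ is defined.
\end{theorem}

Many scores other than the likelihood satisfy \eqref{eq:second}. An example is $\arctan L+(B/A-1)^4$, which bounds the likelihood term and adds a robust penalty for lack of fit. One might hope that some modification of this kind is robust. The next subsection shows that none is robust across models.

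\subsection{Breakdown of universally efficient divergences}

The entropy formula and (D1) together force a lower bound on the score far from the diagonal.

\begin{proposition}\label{prop:dom}
Let $D$ be universally efficient and let $y_0>0$. There are $y_1\in(0,y_0)$ and $r_0>0$ with the following property. Suppose that $S(G,f)$ is defined and that $G$ has a bounded density $g$. Suppose also that the law of $f(X)$ under $F$ is at least $s>0$ times Lebesgue measure on $[y_1,y_0]$. Then
\[
 S(G,f)\ge\Phi\bigl(L(G,f)+\ln\eta\bigr),\qquad
 \eta=\min\left\{\frac12,\ \frac{y_0}{\norm{g}_\infty},\ \frac{s\,r_0}{1+\int|U(f)|\dd G}\right\}.
\]
\end{proposition}

For a normal $f$ and outliers at distance $M$, the term $L$ is of order $M^2$, while $|\ln\eta|=O(\ln M)$. On the scale of $\Phi$, the outliers therefore cost at least as much as under the likelihood, to leading order.

On the other hand, the score cannot distinguish $G$ from $F$ if $f(X)$ has the same law under both. A small contamination can arrange this for a density $f$ far from the truth. To state the consequence, consider the flat-topped normal model on $\R$,
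\begin{equation}\label{eq:flat}
 f_{\mu,\sigma,\tau}(x)=\frac{\exp\{-\frac12(|x-\mu|/\sigma-\tau)_+^2\}}{\sigma(2\tau+\sqrt{2\pi})},
 \qquad\mu\in\R,\ \sigma>0,\ \tau\ge0.
\end{equation}
These densities are positive and log-concave, and have gap at most $1/2$.

\begin{theorem}\label{thm:limit}
Let $D$ be a universally efficient regular non-kernel divergence, and let $f_0$ be the standard normal density.
\begin{enumerate}[(a)]
\item In the model \eqref{eq:flat}, $\epsilon^*=0$.
\item In the model $\{N_d(\mu,\Sigma)\}$ with $d\ge4$, $\epsilon^*\le1/(d-2)$.
\end{enumerate}
More precisely, for every $\epsilon\in(0,1)$ above the stated value and every $c>0$, there is a contaminating distribution, with a bounded density and all moments finite, under which no minimizer has overlap $c$ or more with $f_0$.
\end{theorem}

The bound in (b) has the same order as the bound of \citet{maronna1976} for monotone M-estimators. It holds for any number of integrals and does not assume equivariance.

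\subsection{Efficiency and breakdown of the clipped GAB divergence}

Let $\Fcal$ be a model with $\gap(f)\le\Lambda$ for all $f\in\Fcal$, where $0<\Lambda<\infty$. Choose $\beta>0$ and $\kappa\in[1,2)$ so that
\begin{equation}\label{eq:kappa}
 \norm{f}_\infty^\beta\le\kappa A(f)\quad\text{for all }f\in\Fcal,
 \qquad\text{and set}\qquad
 \phi=\frac{\ln(1+1/\beta)}{\ln(2/\kappa)}.
\end{equation}
Jensen's inequality gives $A(f)\ge\norm{f}_\infty^\beta e^{-\beta\gap(f)}$. Hence $\kappa=e^{\beta\Lambda}$ is admissible whenever $\beta\Lambda<\ln2$. For a fixed $f_0\in\Fcal$, put
\[
 u_f=\bigl(f/\norm{f}_\infty\bigr)^\beta,\qquad
 \Delta(G)=\sup_{f\in\Fcal}\left|\int u_f\dd(G-F_0)\right|.
\]
Since $0\le u_f\le1$, an $\epsilon$-contamination of $F_0$ has $\Delta\le\epsilon$. A sample in which $\epsilon n$ points are replaced arbitrarily has $\Delta\le\epsilon+\Delta(G_n)$. The next theorem therefore applies to samples as well as to populations.

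\begin{theorem}\label{thm:clip}
Let $S$ be the clipped GAB score with the parameters \eqref{eq:kappa}, the window $[-1,\beta\phi\Lambda+1]$ and any margin.
\begin{enumerate}[(a)]
\item For every $\epsilon<1/\kappa-1/2$ there is $c>0$ such that \eqref{eq:resist} holds whenever $\Delta(G)\le\epsilon$. In particular, $\epsilon^*\ge1/\kappa-1/2$.
\item Suppose that $\Fcal$ consists of all affine images of one continuous density, and that $\kappa$ is the common value of $\norm{f}_\infty^\beta/A(f)$. Then the first assertion of (a) holds for every $\epsilon<1/2$, so $\epsilon^*=1/2$.
\item Under sampling from $f_0$, suppose that $\Delta(G_n)\to0$ and that a maximum likelihood estimator $\hat f_n$ satisfies $\norm{\hat f_n-f_0}_1\to0$, both in probability. Then, with probability tending to one, $\hat f_n$ minimizes $S(G_n,\cdot)$ over $\Fcal$, and every minimizer maximizes the likelihood.
\end{enumerate}
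\end{theorem}

Given $\delta\in(0,1/2)$, take $\kappa=e^{\beta\Lambda}=1/(1-\delta)$. The divergence then depends only on $\Lambda$ and $\delta$, and $\epsilon^*\ge1/2-\delta$ in all models with gap at most $\Lambda$. Part (c) gives full efficiency whenever maximum likelihood has it. The agreement with maximum likelihood persists under contiguous alternatives.

Because $u_f=\int_0^1\mathbf 1\{u_f>t\}\dd t$, the condition $\Delta(G_n)\to0$ holds if the upper level sets of the model densities form a Glivenko--Cantelli class. This is true in histogram families. It is also true when these sets are convex, since empirical measures converge uniformly over convex sets under an absolutely continuous law \citep{rao1962}.

The two halves of the dichotomy can be compared in the single model \eqref{eq:flat}. For any finite $\Lambda$, efficiency in all histogram models of gap at most $\Lambda$ is compatible with a breakdown point of at least $1/2-\delta$ there. For $\Lambda=\infty$, it forces a breakdown point of zero.

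\section{Application in robust inference}\label{sec:appl}

\subsection{A parametric model: normal location and scatter}

In the normal model, $\ln\{W(F,f)/Z(F,f)\}$ has the constant value $x_0=\frac12\phi d\{\beta-\ln(1+\beta)\}$. The window can therefore be made as narrow as we like.

\begin{corollary}\label{cor:normal}
Let $\Fcal=\{N_d(\mu,\Sigma)\}$ with $d\ge1$, and let $f_0\in\Fcal$. Choose $\beta$ with $\kappa=(1+\beta)^{d/2}<2$, for example $\beta=1/d$, and take $\phi$ from \eqref{eq:kappa}. Use the window $[x_0-\zeta,x_0+\zeta]$ and the margin $\zeta$, for any $\zeta>0$.
\begin{enumerate}[(a)]
\item The breakdown point is $1/2$.
\item Under the model, the estimator equals the maximum likelihood estimator of $(\mu,\Sigma)$ with probability tending to one.
\item There are $C,\epsilon_0>0$, not depending on $\zeta$, such that every minimizer $f$ of $S(G,\cdot)$ satisfies $\dGAB^{(1,\beta),x^\phi}(f_0,f)\le C(\epsilon+\zeta)$ whenever $\Delta(G)\le\epsilon\le\epsilon_0$.
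\end{enumerate}
\end{corollary}

Here $-S/a_+$ differs from the GAB criterion $W$ by a factor in $[e^{-4\zeta},1]$. An arbitrarily small relative change of a suitable GAB criterion thus restores full efficiency.

\subsection{A nonparametric model: log-concave densities}

Every log-concave density on $\R^d$ satisfies $H(f)+\ln\norm{f}_\infty\le d$ \citep{bobkov2011} and has convex upper level sets. The maximum likelihood estimator over all upper semicontinuous log-concave densities is consistent in $L^1$ when the true density is log-concave \citep{cule2010}. Theorem~\ref{thm:clip} with $\Lambda=d$ therefore gives the following.

\begin{corollary}\label{cor:lc}
For each $d$ and each $\delta\in(0,1/2)$, one clipped GAB divergence has $\epsilon^*\ge1/2-\delta$ in every model of upper semicontinuous log-concave densities on $\R^d$. In each such model where maximum likelihood is consistent in $L^1$, its minimizers are maximum likelihood estimators with probability tending to one. This includes the model of all such densities.
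\end{corollary}

\section{Conclusion}\label{sec:concl}

Among regular non-kernel divergences, the conflict between efficiency and breakdown arises when one divergence is asked to be efficient everywhere. That demand forces the entropy to be a function of Shannon's, and the estimator then breaks down in simple models. Any finite bound on the entropy gap removes the conflict, and two data integrals suffice to do so.

These results concern first-order efficiency and global robustness. In regular models the clipped estimator has the first-order expansion of maximum likelihood, so we make no claim of bounded influence. We have not studied its finite-sample performance. Theorem~\ref{thm:limit} does not cover criteria that use infinitely many integrals or the geometry of the sample space, and we do not claim that the rate in its part (b) is sharp.

\appendix
\section{Proofs of the results}

Throughout, $\Ccal\subset\mathcal O$ is the convex hull of $\{U(y):y>0\}$. We use two elementary facts. The mean of an integrable random vector lies in the convex hull of its range, so both arguments of $T$ in \eqref{eq:score} lie in $\Ccal$. Conversely, a point $b=\sum_jp_jU(y_j)$ of $\Ccal$ equals $\int U(f)\dd F$ for the step density with heights $y_j$ on cells of volumes $p_j/y_j$.

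\subsection{Proof of Proposition~\ref{prop:valid}}

Write $m(W,Z)=Zh(W/Z)$. This function is positively homogeneous of degree one, continuous on $\R\times[0,\infty)$ and smooth for $Z>0$. With $t=W/Z$, its partial derivatives are $h'(t)$ and $h(t)-th'(t)$. Both are nonnegative because $0\le\omega\le1$. As $h$ is nondecreasing and $h(t)/t$ is nonincreasing on $(0,\infty)$,
\begin{gather}
 a_-W\le m\le a_+W\ \text{ if }W>0,\qquad m=a_+W\ \text{ if }W\le0,\qquad a_+/a_-\le e^{x_2-x_1+2\zeta},\label{eq:m1}\\
 m\le\max\{Z,e^{-x_2}W\},\qquad m=Z\ \text{ if }e^{x_1}Z\le W\le e^{x_2}Z.\label{eq:m2}
\end{gather}

Let $f\ne g$ be densities in $L^{1+\beta}$. The H\"older and arithmetic-geometric mean inequalities give
\[
 B(G,f)^\phi<A(g)^{\phi/(1+\beta)}A(f)^{\phi\beta/(1+\beta)}\le\frac{A(g)^\phi+\beta A(f)^\phi}{1+\beta}.
\]
Hence $W(G,f)<W(G,g)=A(g)^\phi$. The values $L(G,f)$ and $H(g)$ lie in $(-\infty,\infty]$, since $\ln y\le y^\beta/\beta$. By Gibbs' inequality, either $Z(G,f)=0$ or $Z(G,f)<Z(G,g)$. So for some $t\in(0,1)$ the pair $(W,Z)$ at $f$ is coordinatewise at most $t$ times the pair at $g$. Monotonicity and homogeneity of $m$ give $-S(G,f)\le-tS(G,g)<-S(G,g)$, where we used $-S(G,g)\ge a_-A(g)^\phi>0$. This proves positivity, and in particular (D1).

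The score has the form \eqref{eq:score} with $U(y)=(y^\beta,-\ln y)$ and $\mathcal O=(0,\infty)\times\R$, and (D3) holds. For (D2), let $g=f_p$ and let $\xi\ne0$ be a step function on the same cells with $\int\xi=0$. Along $f=g+t\xi$, both $-W$ and $-Z$ are stationary at $t=0$. With $A=A(g)$, their second derivatives there are
\[
 \beta(1+\beta)\phi A^{\phi-2}\left[A\int g^{\beta-1}\xi^2+(\phi-1)\Bigl(\int g^\beta\xi\Bigr)^2\right]
 \quad\text{and}\quad\beta\phi Z\int\frac{\xi^2}{g}.
\]
Both are positive, the first by the Cauchy--Schwarz inequality. The second derivative of $S$ combines them with the nonnegative weights $\partial_Wm$ and $\partial_Zm$. These weights are not both zero, because $W\partial_Wm+Z\partial_Zm=m>0$.

Finally, an affine map with matrix $P$ multiplies $W$ and $Z$, and hence $S$, by $|\det P|^{-\beta\phi}$. This gives equivariance.\qed

\subsection{Proof of Theorem~\ref{thm:char}}

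\noindent\textbf{Step 1: Efficiency means that $J_p$ is a multiple of $I_p$.} In a histogram family, the score of a distribution with cell probabilities $\pi$ at the density $f_q$ is
\[
 s(\pi,q)=T\Bigl(\sum_j\pi_jU(q_j/w_j),\ \sum_jq_jU(q_j/w_j)\Bigr).
\]
By (D1), $\partial_qs(p,p)$ vanishes on tangent vectors for every $p$. Differentiating this identity in $p$ gives $J_p=-\partial_\pi\partial_qs(p,p)$ on tangent vectors.

Let $\hat\pi$ be the vector of observed cell frequencies. The estimator $\hat\theta_n$ is consistent by (D1), continuity and compactness. Expanding its first-order condition gives
\[
 0=J_p(v,v)\hat\theta_n-J_p(\hat\pi-p,v)+o_P(|\hat\theta_n|+|\hat\pi-p|).
\]
Write $J_p(v',v)=\sum_jv'_j\xi_j$ for tangent $v'$, with $\sum_jp_j\xi_j=0$. By (D2), $\sqrt n\,\hat\theta_n$ is asymptotically normal with variance $\sum_jp_j\xi_j^2/(\sum_jv_j\xi_j)^2$. By the Cauchy--Schwarz inequality, this equals $1/I_p(v,v)$ exactly when $\xi_j$ is proportional to $v_j/p_j$. Equivalently, $v$ is an eigenvector of $I_p^{-1}J_p$. All nonzero tangent vectors are eigenvectors exactly when $J_p=cI_p$ for a scalar $c$, which is positive by (D2).

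Condition \eqref{eq:second} gives $J_p=\Phi'(H(f_p))I_p$, so it is sufficient. From now on, assume universal efficiency.

\medskip\noindent\textbf{Step 2: The gradient of $T$ on the diagonal.} For $b\in\Ccal$, let $T_1(b)$ and $T_2(b)$ be the gradients of $T$ in its two arguments at $(b,b)$. Represent $b$ by a step density $f_p$, and cut each cell into two halves of equal volume. In the refined family, $J_p=cI_p$ for some $c>0$.

Let $i$ and $j$ be the halves of one cell, each of volume $w$ and height $y$, and put $v=e_i-e_j$. The derivative of $s(\cdot,p+tv)$ at $p$ in the direction $v$ is the inner product of a gradient of $T$ with $U(y+t/w)-U(y-t/w)$. This last vector vanishes at $t=0$. Therefore
\[
 J_p(v,v)=-\frac2w\,T_1(b)\cdot U'(y),\qquad I_p(v,v)=\frac2{yw}.
\]
It follows that $y\,T_1(b)\cdot U'(y)=-c$ at every height $y$ of $f_p$. Moreover, at $\pi=q=p$, the derivative of $s$ in the coordinate of $q$ belonging to a cell of height $y$ is
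\[
 y\,T_1(b)\cdot U'(y)+T_2(b)\cdot(yU(y))'.
\]
By stationarity it is the same for all cells. So each of the functions
\begin{equation}\label{eq:two}
 y\mapsto y\,T_1(b)\cdot U'(y),\qquad y\mapsto T_2(b)\cdot(yU(y))'
\end{equation}
is constant on the heights of any step density representing $b$.

Given arbitrary $y,y'>0$, apply this to $(1-2t)b+tU(y)+tU(y')$ and let $t\downarrow0$. By continuity of $T_1$ and $T_2$, both functions in \eqref{eq:two} are constant on all of $(0,\infty)$. Integrating,
\begin{equation}\label{eq:grad}
 T_1(b)\cdot U(y)=-c(b)\ln y+k_0(b),\qquad T_2(b)\cdot U(y)=k_1(b)+k_2(b)/y,
\end{equation}
with $c(b)>0$. Condition (D3) forces $k_2(b)=0$.

\medskip\noindent\textbf{Step 3: The entropy.} The first identity in \eqref{eq:grad}, at any one $b$, gives an affine function $\ell$ on $\R^k$ with $\ell(U(y))=-\ln y$. Consequently,
\begin{equation}\label{eq:ell}
 \ell\Bigl(\int U(f)\dd G\Bigr)=L(G,f)
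\end{equation}
whenever the integral converges absolutely. Let $b,b'\in\Ccal$ and $b_t=(1-t)b+tb'$. Taking convex combinations in \eqref{eq:grad}, we obtain
\begin{equation}\label{eq:seg}
 \frac{\mathrm d}{\mathrm dt}T(b_t,b_t)=\{T_1(b_t)+T_2(b_t)\}\cdot(b'-b)=c(b_t)\{\ell(b')-\ell(b)\}.
\end{equation}
Define the $C^2$ function $\Phi(x)=T(U(e^{-x}),U(e^{-x}))$. Taking $b'=U(e^{-\ell(b)})$ in \eqref{eq:seg} shows that $T(b,b)=\Phi(\ell(b))$ on $\Ccal$. Taking any $b'$ with $\ell(b')\ne\ell(b)$ then shows that $\Phi'(\ell(b))=c(b)>0$. Note that $\ell(\Ccal)=\R$. By \eqref{eq:ell}, $S(F,f)=\Phi(H(f))$ whenever the left side is defined.

At $q=p$, the functions $q\mapsto S(F_p,f_q)$ and $q\mapsto\Phi(L(F_p,f_q))$ now have the same value and vanishing gradients. Both have Hessian $c(b)I_p$, first in the refined family and then, by restriction, in the original one. This proves \eqref{eq:second}.\qed

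\subsection{Proof of Proposition~\ref{prop:dom}}

\noindent\textbf{Step 1: An inequality on $\Ccal$.} We claim that for $a,b'\in\Ccal$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:mix}
 T\bigl(a,\ \eta a+(1-\eta)b'\bigr)\ge\Phi(\ell(a)+\ln\eta).
\end{equation}
Write $a=\sum_j\pi_jU(z_j)$ and $b'=\sum_l\pi'_lU(z'_l)$ as convex combinations with positive weights. Let $\bar f$ be a step density with a first group of cells of heights $z_j$ and masses $\eta\pi_j$, and a second group of heights $z'_l$ and masses $(1-\eta)\pi'_l$. Let $\bar g$ equal $\bar f/\eta$ on the first group and zero elsewhere. The left side of \eqref{eq:mix} is $S(\bar G,\bar f)$. By (D1) and Theorem~\ref{thm:char}, it is at least $\Phi(H(\bar g))$. Finally, $H(\bar g)=-\sum_j\pi_j\ln(z_j/\eta)=\ell(a)+\ln\eta$.

\medskip\noindent\textbf{Step 2: The constants.} Put $\tilde U=(1,U)$. Let $\Kcal$ be the convex cone generated by all the vectors $\tilde U(y)$, and let $\Kcal_0$ be the cone generated by those with $y\le y_0$. Let $V$ be the linear span of $\Kcal_0$. Since $V$ has finite dimension, we can choose $y_1\in(0,y_0)$ so that $\tilde U([y_1,y_0])$ spans $V$.

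The point $b_0=\int_{y_1}^{y_0}\tilde U(y)\dd y$ of $\Kcal_0$ is interior to $\Kcal_0$ relative to $V$. Otherwise, some nonzero linear functional on $V$ would be nonnegative on $\Kcal_0$ and zero at $b_0$. By continuity it would vanish on $\tilde U([y_1,y_0])$, a contradiction. Hence there is $r_0>0$ such that $b_0-x\in\Kcal_0$ for all $x\in V$ with $|x|\le r_0$.

\medskip\noindent\textbf{Step 3: The decomposition.} Let $\gamma$ and $\nu$ be the laws of $f(X)$ under $G$ and $F$, and put $a=\int U\dd\gamma$ and $b=\int U\dd\nu$. On $\{f>y_0\}$ we have $\eta g\le y_0<f$. So the measure
\[
 \nu'=\nu-s\,\mathrm{Leb}|_{[y_1,y_0]}-\eta\,\gamma|_{(y_0,\infty)}
\]
is nonnegative. We can write
\[
 (1-\eta,\ b-\eta a)=\int\tilde U\dd\nu'+s\left(b_0-\frac\eta s\int_{(0,y_0]}\tilde U\dd\gamma\right).
\]
The first term lies in $\Kcal$. The second lies in $\Kcal_0$, by Step 2 and the choice of $\eta$. Their sum lies in $\Kcal$ and has first coordinate $1-\eta$, so $b-\eta a=(1-\eta)b'$ for some $b'\in\Ccal$. Now apply \eqref{eq:mix} and \eqref{eq:ell}.\qed

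\subsection{Proof of Theorem~\ref{thm:limit}}

Fix $c>0$ and $\epsilon\in(0,1)$, with $\epsilon>1/(d-2)$ in case (b). In case (a) we set $d=1$.

\medskip\noindent\textbf{Step 1: A distant density.} For large $M$ we construct $f_M\in\Fcal$ with the following property. The law of $f_M(X)$ under $F_0$ has a density $R_M$ with respect to its law under $F_M$, and
\begin{equation}\label{eq:ratio}
 R_M\le1/(1-\epsilon).
\end{equation}

\emph{Case (a).} Fix $\tau$ with $2\tau/(2\tau+\sqrt{2\pi})\ge1-\epsilon$, and let $f_M=f_{0,M,\tau}$. The plateau $[-M\tau,M\tau]$ has $F_M$-probability at least $1-\epsilon$, which gives \eqref{eq:ratio} at the top level. For large $M$ we have $f_0\le f_M$ off the plateau, so $R_M\le1$ at the other levels.

\emph{Case (b).} Let $f_M$ be the normal density with mean $Me_d$ and covariance $\operatorname{diag}(1,\dots,1,M^2)$. It is a strictly decreasing function of
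\[
 Q(x)=x_1^2+\dots+x_{d-1}^2+(x_d/M-1)^2.
\]
Under $F_M$, the law of $Q$ is $\chi^2_d$. Under $F_0$, it is the law of $\chi^2_{d-1}+Y^2$, where $Y\sim N(-1,M^{-2})$ is independent of the first term.

For $z>0$, the density of $\chi^2_{d-1}+z$ divided by the density of $\chi^2_d$, at the point $q>0$, is
\[
 \frac{\sqrt2\,\Gamma(d/2)}{\Gamma((d-1)/2)}\,e^{z/2}\,\frac{(q-z)_+^{(d-3)/2}}{q^{(d-2)/2}}.
\]
It is largest at $q=(d-2)z$, where it equals $C_de^{(z-1)/2}z^{-1/2}$ with
\[
 C_d^2=\frac{2\,\Gamma(d/2)^2}{\Gamma((d-1)/2)^2}\cdot\frac{e}{d-2}\left(\frac{d-3}{d-2}\right)^{d-3}\le\frac{d-1}{d-3}.
\]
Here we used $\Gamma(x+\frac12)^2\le x\Gamma(x)^2$ and $e\le(1+1/j)^{j+1}$ with $j=d-3$. Hence $C_d\le(d-2)/(d-3)<1/(1-\epsilon)$.

On $[-1/2,1/2]$, the density of $Y$ is at most $o(1)$ times the standard normal density as $M\to\infty$. The event $|Y|\le1/2$ therefore contributes at most $o(1)$ times the $\chi^2_d$ law to the law of $Q$. Conditioning on $Y$ on the complementary event,
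\[
 \sup R_M\le o(1)+C_d\,\mathbb E\bigl[e^{(Y^2-1)/2}|Y|^{-1}\mathbf 1\{|Y|>1/2\}\bigr]=C_d+o(1),
\]
by dominated convergence. This proves \eqref{eq:ratio} for large $M$.

\medskip\noindent\textbf{Step 2: The contamination.} In both cases, put
\[
 k_M(x)=\epsilon^{-1}f_M(x)\{1-(1-\epsilon)R_M(f_M(x))\},\qquad G_M=(1-\epsilon)F_0+\epsilon K_M.
\]
By \eqref{eq:ratio}, $k_M$ is a probability density. By construction, $f_M(X)$ has the same law under $G_M$ as under $F_M$. Theorem~\ref{thm:char} gives
\begin{equation}\label{eq:far}
 S(G_M,f_M)=S(F_M,f_M)=\Phi(H(f_M))=\Phi(\ln M+O(1)).
\end{equation}

Since $k_M\le f_M/\epsilon$, the densities $g_M$ are uniformly bounded and have all moments, with $\int|x|^{2r}\dd G_M=O(M^{2r})$. By (D3), $S(G_M,f)$ is defined for every $f\in\Fcal$. Under $K_M$, the last coordinate has density at most $1/(\epsilon M\sqrt{2\pi})$, so
\begin{equation}\label{eq:tail}
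 G_M(|x|\ge\epsilon M/2)\ge\epsilon/2.
\end{equation}

\medskip\noindent\textbf{Step 3: Densities that overlap the truth.} Let $\Fcal_c=\{f\in\Fcal:\rho(f,f_0)\ge c\}$. Below, $C$ denotes constants that depend on neither $M$ nor $f\in\Fcal_c$.

In case (a), the overlap tends to zero if $\norm{f}_\infty\to0$. It also tends to zero if $\norm{f}_\infty\to\infty$, because $F$ then concentrates on an interval of vanishing length. Hence $\sigma(2\tau+\sqrt{2\pi})$ is bounded away from $0$ and $\infty$ on $\Fcal_c$. In particular $\sigma$ and $\sigma\tau$ are bounded, and then $\mu$ must be bounded too. In case (b),
\[
 \rho(f,f_0)\le\int\sqrt{ff_0}=\frac{(\det\Sigma)^{1/4}}{\det\{(I+\Sigma)/2\}^{1/2}}\,e^{-\mu^\top(I+\Sigma)^{-1}\mu/4},
\]
so $\mu$, $\Sigma$ and $\Sigma^{-1}$ are bounded on $\Fcal_c$. In this case we set $\sigma=1$.

In both cases, every $f\in\Fcal_c$ satisfies $\sigma\le C$, $1/C\le\norm{f}_\infty\le C$ and
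\begin{equation}\label{eq:logf}
 \frac{(|x|-C)_+^2}{C\sigma^2}-C\le-\ln f(x)\le\frac{C(1+|x|^2)}{\sigma^2}.
\end{equation}
Choose $y_0>0$ with $2y_0\le\norm{f}_\infty$ on $\Fcal_c$, and take $y_1$ from Proposition~\ref{prop:dom}. On $[y_1,y_0]$, the law of $f(X)$ under $F$ has a Lebesgue density of at least $\sigma/C$. Indeed, in case (a) this density equals $2\sigma\{2\ln(\norm{f}_\infty/y)\}^{-1/2}$. In case (b), $f(X)$ is distributed as $\norm{f}_\infty e^{-\chi^2_d/2}$.

Put $t=M/\sigma$, so that $t\ge M/C$ and $t\ge1/\sigma$. For large $M$, \eqref{eq:tail}, \eqref{eq:logf} and (D3) give
\[
 L(G_M,f)\ge t^2/C-C,\qquad\int|U(f)|\dd G_M\le Ct^{2r}.
\]
Proposition~\ref{prop:dom}, with $s=\sigma/C$, now yields
\[
 S(G_M,f)\ge\Phi(t^2/C-C\ln t-C)\ge\Phi(M)\qquad\text{for all }f\in\Fcal_c,
\]
once $M$ is large. Since $\Phi$ is strictly increasing, \eqref{eq:far} gives $S(G_M,f_M)<\inf_{f\in\Fcal_c}S(G_M,f)$. No minimizer lies in $\Fcal_c$, and \eqref{eq:resist} fails.\qed

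\subsection{Proof of Theorem~\ref{thm:clip}}

Write $A_0=A(f_0)$. The choice of $\phi$ gives $(\kappa/2)^\phi=\beta/(1+\beta)$. Together with \eqref{eq:kappa}, this shows that
\begin{equation}\label{eq:half}
 W(G,f)>0\iff B(G,f)>\frac\kappa2A(f)\implies\int u_f\dd G>\frac12.
\end{equation}

\noindent\textbf{Parts (a) and (b).} We first find $f_1\in\Fcal$ and $w_0>0$ such that $W(G,f_1)\ge w_0$ whenever $\Delta(G)\le\epsilon$.

In (a), take $f_1=f_0$. Then $B(G,f_0)\ge A_0-\epsilon\norm{f_0}_\infty^\beta\ge(1-\epsilon\kappa)A_0$, and $1-\epsilon\kappa>\kappa/2$.

In (b), pick $x_*$ with $u_{f_0}(x_*)>1/2+\epsilon$, and let $f_1(x)=\sigma^{-d}f_0(x_*+x/\sigma)$. By continuity, $\int u_{f_1}\dd F_0\to u_{f_0}(x_*)$ as $\sigma\to\infty$. Fix $\sigma$ so that $z=\int u_{f_1}\dd F_0-\epsilon>1/2$. Then $B(G,f_1)\ge z\norm{f_1}_\infty^\beta=z\kappa A(f_1)$, which gives $w_0$.

By \eqref{eq:m1}, $\inf_fS(G,f)\le-a_-w_0$. Suppose that $S(G,f)\le-a_-w_0/2$. Then $W(G,f)\ge a_-w_0/(2a_+)$. Since $W(G,f)\le(1+\beta)\norm{f}_\infty^{\beta\phi}$, we get $\norm{f}_\infty\ge y_*$ for a constant $y_*>0$ that depends on neither $G$ nor $f$.

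Put $t=(1/2-\epsilon)/2$. By \eqref{eq:half}, $\int u_f\dd F_0>2t$, so $F_0(u_f\ge t)\ge t$. On this set $f\ge t^{1/\beta}y_*$. Therefore
\[
 \rho(f,f_0)\ge c:=t\min\{1,\ t^{1/\beta}y_*/\norm{f_0}_\infty\}.
\]
Thus every $f$ with $\rho(f,f_0)<c$ has $S(G,f)>-a_-w_0/2$, which proves \eqref{eq:resist}. This argument is valid for any window.

\medskip\noindent\textbf{Part (c).} We first show that, for a constant $C$ depending only on $\beta,\phi$ and $A_0$,
\begin{equation}\label{eq:stab}
 W(G,f)\le W(F_0,f)+C\Delta(G)\qquad\text{if }W(G,f)>0\text{ and }\Delta(G)\le1/4.
\end{equation}
By \eqref{eq:half}, $\norm{f}_\infty^\beta<2B(G,f)$. Hence
\[
 B(F_0,f)\ge\{1-2\Delta(G)\}B(G,f)\ge A(f)/4.
\]
H\"older's inequality gives $B(F_0,f)\le A_0^{1/(1+\beta)}A(f)^{\beta/(1+\beta)}$, so $A(f)\le4^{1+\beta}A_0$. Then $B(G,f)\le2A(f)$ is bounded too, and
\[
 W(G,f)-W(F_0,f)\le(1+\beta)B(G,f)^\phi\bigl[1-\{1-2\Delta(G)\}^\phi\bigr]\le C\Delta(G).
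\]

Since $W(F_0,f)\le A_0^\phi$, it follows that
\begin{equation}\label{eq:supW}
 \sup_{f\in\Fcal}W(G_n,f)\le A_0^\phi+o_P(1).
\end{equation}
By the law of large numbers, and since $A_0\le\norm{f_0}_\infty^\beta\le e^{\beta\Lambda-\beta H(f_0)}$,
\[
 Z(G_n,\hat f_n)\ge Z(G_n,f_0)\longrightarrow e^{-\beta\phi H(f_0)}\ge e^{-\beta\phi\Lambda}A_0^\phi.
\]
Next, $\int u_{\hat f_n}\dd\hat F_n\ge1/\kappa$ by \eqref{eq:kappa}, and this integral differs from $\int u_{\hat f_n}\dd G_n$ by at most $\norm{\hat f_n-f_0}_1+\Delta(G_n)$. So $A(\hat f_n)/B(G_n,\hat f_n)\to1$ in probability, and
\begin{equation}\label{eq:Wmle}
 W(G_n,\hat f_n)=(1+o_P(1))B(G_n,\hat f_n)^\phi=(1+o_P(1))A(\hat f_n)^\phi.
\end{equation}
Jensen's inequality gives $Z\le B^\phi$. Recalling that $x_1=-1$ and $x_2=\beta\phi\Lambda+1$, we conclude that, with probability tending to one,
\begin{equation}\label{eq:event}
 e^{x_1}Z(G_n,\hat f_n)\le W(G_n,\hat f_n)\le\sup_{f\in\Fcal}W(G_n,f)<e^{x_2}Z(G_n,\hat f_n).
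\end{equation}
On this event, \eqref{eq:m2} gives $-S(G_n,\hat f_n)=Z(G_n,\hat f_n)$. It also gives, for every $f\in\Fcal$,
\[
 -S(G_n,f)\le\max\{Z(G_n,f),\ e^{-x_2}W(G_n,f)\}\le Z(G_n,\hat f_n).
\]
Equality throughout requires $Z(G_n,f)=Z(G_n,\hat f_n)$, that is, $f$ maximizes the likelihood.\qed

\subsection{Proof of Corollary~\ref{cor:normal}}

For a normal density, $A(f)=(1+\beta)^{-d/2}\norm{f}_\infty^\beta$ and $e^{-\beta H(f)}=e^{-\beta d/2}\norm{f}_\infty^\beta$. These identities give the stated values of $\kappa$ and $x_0$. Part (a) follows from the proof of Theorem~\ref{thm:clip}(b), which holds for any window.

For (b), the upper level sets are convex, so $\Delta(G_n)\to0$, and maximum likelihood is consistent. By \eqref{eq:Wmle}, $W(G_n,\hat f_n)\to A_0^\phi$ in probability. Also,
\[
 Z(G_n,\hat f_n)=\det(2\pi e\hat\Sigma_n)^{-\beta\phi/2}\longrightarrow e^{-x_0}A_0^\phi.
\]
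Together with \eqref{eq:supW}, this gives \eqref{eq:event} for the window $[x_0-\zeta,x_0+\zeta]$, with probability tending to one. The conclusion follows as before.

For (c), we have $W(G,f_0)\ge A_0^\phi-C\epsilon>0$ when $\epsilon$ is small. If $f$ minimizes $S(G,\cdot)$, then \eqref{eq:m1} gives $W(G,f)\ge e^{-4\zeta}W(G,f_0)$. By \eqref{eq:stab},
\[
 W(F_0,f)\ge e^{-4\zeta}(A_0^\phi-C\epsilon)-C\epsilon\ge A_0^\phi-C'(\epsilon+\zeta).
\]
The claim follows from \eqref{eq:Wgab}.\qed

\end{document}
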